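\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Stabilization of BBM-KP: a correction]{Global Stabilization for the BBM-KP equations on $\R^2$: an empty hypothesis, a counterexample and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit a theorem of Gallego, Gonzalez Martinez and Mu\~noz Grajales on exponential energy decay for the quadratic BBM-KP equations on $\R^2$ with damping $a(x,y)u$. As printed, the theorem has a one-line proof, because no function $a$ satisfies its hypotheses. Its intended conclusion is false: for every bounded $a\geq0$, some smooth compactly supported datum has an energy that does not decay exponentially. We then give short proofs of two substitutes, for bounded $a\geq 0$ with a positive lower bound outside a bounded set. First, every finite energy mild solution tends to zero in $L^2$. Second, once a term $-(bu_x)_x$ is added, with $b\geq0$ bounded and continuous, uniform exponential decay of the energy holds if and only if $\inf b>0$. No compactness argument or unique continuation theorem is used.
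\end{abstract}
\maketitle

\section{Introduction}

\subsection{The model}
This paper concerns the decay of real solutions of the damped Benjamin-Bona-Mahony Kadomtsev-Petviashvili (BBM-KP) equations
\begin{equation}\label{eq}
u_t+u_x+uu_x-u_{xxt}+\gamma\partial_x^{-1}u_{yy}+a(x,y)u=0,\qquad u(0)=u_0,
\end{equation}
where $(x,y)\in\R^2$ and, throughout, $\gamma=\pm1$. For $a=0$ they describe long waves with a slow transverse variation, and they conserve the energy
\[
E(t)=\frac12\int_{\R^2}(u^2+u_x^2)\,dxdy .
\]

The undamped Cauchy problem was treated by Bona, Liu and Tom \cite{BLT}, and later in the energy space by Saut and Tzvetkov \cite{ST}. Mammeri \cite{Mam} excluded nonzero compactly supported solutions for $\gamma=1$. Building on this, Gallego, Gonzalez Martinez and Mu\~noz Grajales \cite{GGM} stated an exponential decay theorem for \eqref{eq}, with a proof by compactness and uniqueness. We know of no other proof, and of no earlier correction.

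For the one-dimensional BBM equation, high frequencies are a known obstacle to control; see Micu \cite{Micu} and Rosier and Zhang \cite{RZ}. Rosier \cite{Ros} studied the feedbacks $au$ and $-(bu_x)_x$ on the torus, and obtained weak convergence of the solutions under a unique continuation conjecture. Recently, Capistrano-Filho, Gonzalez Martinez and Nascimento \cite{CGN} proved that conjecture. They also show that the linearized periodic BBM semigroup with a zeroth order damping has norm one at all times \cite[Proposition 1.6]{CGN}. These are the closest precedents for the results below.

\subsection{Setting of the Problem}
The assumption on the damping in \cite[(1.5)]{GGM} is
\begin{equation}\label{old}
\begin{cases}
0\leq a\in H^s(\R^2),\ s>\frac32,\quad a\geq\lambda_0>0\ \text{ a.e. in }\R^2\setminus\omega,\\
\omega=(-B,B)\times(y_1,y_2),\quad B>0,\quad 0<y_2-y_1<\pi .
\end{cases}
\end{equation}
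These conditions are incompatible. The natural repair keeps the lower bound and drops square integrability. We shall need neither smoothness nor a bound on the size of $\omega$, so we take
\begin{equation}\label{hyp}
\begin{cases}
0\leq a\in L^\infty(\R^2),\quad a\geq\lambda_0>0\ \text{ a.e. in }\R^2\setminus\omega,\\
\omega=(-B,B)^2\ \text{ for some }B>0.
\end{cases}
\end{equation}
To identify what is missing from \eqref{eq}, we regard it as the case $b=0$ of
\begin{equation}\label{eqb}
u_t+u_x+uu_x-u_{xxt}+\gamma\partial_x^{-1}u_{yy}+au-(bu_x)_x=0,\qquad u(0)=u_0 .
\end{equation}
In the whole paper, $a$ and $b$ are nonnegative functions in $L^\infty(\R^2)$. The question is then the following.
\begin{center}
\textit{Under \eqref{hyp}, what decays, and when is the decay exponential?}
\end{center}

\subsection{Preliminaries and notation}
We write $\|\cdot\|_p$ for the norm of $L^p(\R^2)$. Integrals without a domain are over $\R^2$. Let $H^\sigma_x$ be the space of $f$ with $(1+\xi^2)^{\sigma/2}\widehat f(\xi,\eta)\in L^2$, and set
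\[
H=H^1_x,\qquad (f,g)_H=\int(fg+f_xg_x),\qquad \|f\|_Z=\|f\|_{L^\infty_yL^2_x}.
\]
Thus $E=\frac12\|u\|_H^2$. The data in \cite{GGM} lie in $X^s\cap W_1$, where
\[
X^s=\{f\in H^s:\partial_x^{-1}f_y\in H^{s-1}\},\qquad
W_1=\{f\in H^2_x:\partial_x^{-1}f_y\in H^1_x\}.
\]
Our counterexamples belong to
\[
\mathcal D_0=\{g_{xx}:g\in C_c^\infty(\R^2)\},
\]
which is contained in $X^s\cap W_1$ for every $s$.

Let $K_t$ and $Q$ be the Fourier multipliers with symbols
\[
\exp\Big(-it\,\frac{\xi^2+\gamma\eta^2}{\xi(1+\xi^2)}\Big)\qquad\text{and}\qquad\frac{i\xi}{1+\xi^2},
\]
and let $Gf=(1-\partial_x^2)^{-1}(af-(bf_x)_x)$. The group $K_t$ is unitary on $L^2$ and on $H$, and
\begin{equation}\label{QG}
(Qh,g)_H=-\int hg_x,\qquad (Gf,g)_H=\int(afg+bf_xg_x).
\end{equation}
Hence $\|Qh\|_H\leq\|h\|_2$, and $G$ is bounded and nonnegative on $H$. Put $F(u)=\frac12Q(u^2)+Gu$. By a \emph{solution} of \eqref{eqb} we mean a mild solution: a function that belongs to
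\[
Y_T=C([0,T];H)\cap L^4_t(0,T;L^\infty_yL^2_x)
\]
for every $T>0$ and satisfies
\begin{equation}\label{duhamel}
u(t)=K_tu_0-\int_0^tK_{t-\tau}F(u(\tau))\,d\tau .
\end{equation}
Each $u_0\in H$ has exactly one solution (Proposition \ref{gwp}). Any solution in the class $C([0,T];X^s)$ of \cite{GGM} coincides with it (Remark \ref{same}).

\subsection{Main Results}
We use the stability notions of \cite{GGM}.

\begin{definition}
The system is \emph{locally uniformly exponentially stable} if for each $r>0$ there are $C,\nu>0$ such that $E(t)\leq Ce^{-\nu t}E(0)$ whenever $\|u_0\|_H<r$ and $t\geq0$. It is \emph{globally uniformly exponentially stable} if one $\nu$ works for all $r$.
\end{definition}

Here is the main theorem of \cite{GGM}, with its printed hypotheses and its full conclusion.

\begin{theorem}[{\cite[Theorem 1.1]{GGM}}]\label{printed}
Let $s>3/2$ and let $a\in L^\infty$ satisfy \eqref{old}. Then \eqref{eq} is globally uniformly exponentially stable. There is $\nu>0$, independent of the data, such that for every $\varepsilon>0$ and $u_0\in X^s\cap W_1$ the solution lies in $C(\R;X^s)$ and
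\begin{equation}\label{claim}
E(t)\leq\alpha_\varepsilon(E(0))\,e^{-\nu t},\qquad t\geq\varepsilon,
\end{equation}
with $\alpha_\varepsilon$ continuous and nonnegative.
\end{theorem}

\begin{proof}
By \eqref{old}, $\infty>\|a\|_2^2\geq\lambda_0^2\,|\R^2\setminus\omega|=\infty$, so there is no such $a$.
\end{proof}

This proof is complete, but it says nothing about the equation. We do not prove the intended, non-vacuous statement, because it is false. Indeed, no bounded nonnegative damping gives \eqref{claim}, not even $a\equiv1$.

\begin{theorem}[Failure of Exponential Decay]\label{false}
Let $0\leq a\in L^\infty(\R^2)$. The solutions of \eqref{eq} have the following properties.
\begin{enumerate}
\item[(i)] For all $\rho>0$ and $T>0$,
\begin{equation}\label{norate}
\sup\{E(T):u_0\in\mathcal D_0,\ E(0)=\rho\}=\rho .
\end{equation}
\item[(ii)] There is $u_0\in\mathcal D_0$ such that $\limsup_{t\to\infty}e^{\nu t}E(t)=\infty$ for every $\nu>0$.
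\end{enumerate}
\end{theorem}

Part (i) already contradicts \eqref{claim}. Part (ii) shows that it does not help to let the constant and the rate depend on the datum. One must therefore change either the feedback or the conclusion. The next two theorems do each in turn.

\begin{theorem}[Global Uniform Stabilization]\label{corrected}
Let $a$ satisfy \eqref{hyp}, let $b\geq0$ be bounded and continuous, and put $b_0=\inf b$. If $b_0>0$, then for every $u_0\in H$ the solution of \eqref{eqb} satisfies
\[
E(t)\leq E(0)e^{-\nu t}\quad(t\geq0),\qquad \nu=2\min\Big\{\frac{\lambda_0}{3},\frac{b_0}{1+8B^2}\Big\}.
\]
If $b_0=0$, then \eqref{norate} holds for \eqref{eqb}, which is therefore not locally uniformly exponentially stable.
\end{theorem}

\begin{theorem}[Decay in $L^2$]\label{weak}
Let $a$ satisfy \eqref{hyp} and let $0\leq b\in L^\infty(\R^2)$, possibly $b=0$. There is $C=C(a,b)$ such that, for every $u_0\in H$ and $T>0$, the solution of \eqref{eqb} satisfies
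\begin{equation}\label{mean}
\frac1T\int_0^T\|u(t)\|_2^2\,dt\leq C\Big(\sqrt{\frac{E(0)}{T}}+\frac{E(0)}{T}\Big).
\end{equation}
Moreover, $u(t)\to0$ in $H^\sigma_x$ as $t\to\infty$, for each $0\leq\sigma<1$.
\end{theorem}

The proofs rest on the energy identity and on two test functions. The first is a wave packet that does not depend on time, and it gives the negative results. The second is a polynomial in $(x,y)$ times a cutoff. It gives an observability inequality directly, and so replaces both the compactness step and the unique continuation step of \cite{GGM}. Polynomial multipliers containing an arbitrary function of time, and the integral constraints they impose, are known for the KP equation; see Anco and Recio \cite{AR}. The idea of cancelling the linear terms and using the sign of $u^2$ appears, with exponential weights, in \cite{Mam,RZ,GGM}. Apart from textbook facts, the only result we import is the Strichartz inequality \eqref{schr}.

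\subsection{Paper's outline}
Section \ref{s2} constructs the solutions and proves the observability inequality. Section \ref{s3} contains the proofs of Theorems \ref{false}, \ref{corrected} and \ref{weak}. Section \ref{s4} locates the gap in the argument of \cite{GGM} and lists what is left open.

\section{Global Well-posedness and Observability}\label{s2}

We begin with some auxiliary estimates. Recall the one-dimensional Strichartz inequality (see \cite[Theorem 1.2]{KT}):
\begin{equation}\label{schr}
\|e^{it\partial_y^2}h\|_{L^4_t(\R;L^\infty_y(\R))}\leq C\|h\|_{L^2(\R)}.
\end{equation}
As is customary for KP-type equations, we apply it at each fixed $x$-frequency.

\begin{lemma}\label{est}
Whenever the right-hand sides are finite,
\begin{gather}
\|fg\|_2\leq\|f\|_Z\|g\|_H,\quad \|f\|_Z\leq\|f\|_{H^1},\quad \|(fg)_x\|_1\leq\|f\|_H\|g\|_H,\label{prod}\\
\|K_tf\|_{L^4_t(\R;Z)}\leq C\|f\|_H.\label{str}
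\end{gather}
\end{lemma}

\begin{proof}
The first two bounds follow from $\|h\|_{L^\infty(\R)}\leq\|h\|_{H^1(\R)}$, used in $x$ and in $y$ respectively. The third is the Cauchy-Schwarz inequality.

Let $\widetilde f(\xi,y)$ be the unitary Fourier transform in $x$, and put $m=\xi(1+\xi^2)$. Up to a factor of modulus one, the transform of $K_tf$ is $e^{i(\gamma t/m)\partial_y^2}\widetilde f(\xi,\cdot)$. By Plancherel's theorem, Minkowski's inequality, and \eqref{schr} with time rescaled,
\[
\|K_tf\|_{L^4_tL^\infty_yL^2_x}
\leq\big\|e^{i(\gamma t/m)\partial_y^2}\widetilde f\big\|_{L^2_\xi L^4_tL^\infty_y}
\leq C\big\||m|^{1/4}\widetilde f\big\|_{L^2_{\xi,y}} .
\]
Since $|m|^{1/4}\leq(1+\xi^2)^{1/2}$, this proves \eqref{str}.
\end{proof}

\subsection{Global Well-posedness}
For $a=b=0$, global well-posedness in $H$ is due to Saut and Tzvetkov \cite{ST}. We include a short proof that covers the damped equation.

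\begin{proposition}\label{gwp}
For each $u_0\in H$, problem \eqref{eqb} has a unique solution. It satisfies
\begin{equation}\label{energy}
E'(t)=-\int(au^2+bu_x^2)
\end{equation}
and, for every $\varphi\in C_c^\infty(\R^2)$,
\begin{equation}\label{test}
\frac{d}{dt}(u,\varphi_x)_H=\int\Big(u(\varphi_{xx}+\gamma\varphi_{yy})+\frac12u^2\varphi_{xx}-au\varphi_x-bu_x\varphi_{xx}\Big).
\end{equation}
There is an absolute constant $c$ and, for each $r>0$, a time $T_r\in(0,1]$ such that
\begin{equation}\label{Z}
\|u\|_{L^4(t,t+T_r;Z)}\leq2c\|u(t)\|_H\qquad\text{if }\|u_0\|_H\leq r,\ t\geq0.
\end{equation}
Finally, any two solutions satisfy
\begin{equation}\label{lip}
\|u(t)-v(t)\|_H\leq\|u_0-v_0\|_H\exp\Big(\frac12\int_0^t\|u+v\|_Z\,d\tau\Big).
\end{equation}
\end{proposition}

\begin{proof}
Give $Y_T$ the sum of its two norms. By \eqref{str} and Minkowski's inequality,
\[
\Big\|K_tu_0-\int_0^tK_{t-\tau}h(\tau)\,d\tau\Big\|_{Y_T}\leq c\big(\|u_0\|_H+\|h\|_{L^1(0,T;H)}\big).
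\]
By \eqref{prod} and H\"older's inequality in time,
\[
\|F(u)-F(v)\|_{L^1(0,T;H)}\leq\big(\tfrac12T^{3/4}\|u+v\|_{Y_T}+T\|G\|\big)\|u-v\|_{Y_T}.
\]
Choose $T=T_r\leq1$ with $c(2crT^{3/4}+T\|G\|)\leq\frac12$. If $\|u_0\|_H\leq r$, the right-hand side of \eqref{duhamel} is then a contraction of the closed ball of radius $2c\|u_0\|_H$ in $Y_T$. This gives a local solution.

For any local solution, $K_{-t}u(t)$ is absolutely continuous in $H$, with derivative $-K_{-t}F(u)$. Hence the difference $w=u-v$ of two of them satisfies
\[
\frac{d}{dt}\|w\|_H^2=-2(F(u)-F(v),w)_H\leq\|u+v\|_Z\|w\|_H^2 .
\]
Gronwall's lemma gives \eqref{lip} and uniqueness. In the same way $E'=-(F(u),u)_H$. For almost every $t$ the function $u^2u_x$ is integrable by \eqref{prod}, and its integral is zero. So \eqref{QG} gives \eqref{energy}. Thus $\|u(t)\|_H$ does not increase, and the construction can be restarted at any time with the same $T_r$. This proves global existence and \eqref{Z}.

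Lastly, $K_{-t}\varphi_x$ is $C^1$ in $H$, with derivative $K_{-t}(1-\partial_x^2)^{-1}(\varphi_{xx}+\gamma\varphi_{yy})$. Differentiating $(u,\varphi_x)_H=(K_{-t}u,K_{-t}\varphi_x)_H$ and using \eqref{QG}, we get \eqref{test}. The right-hand sides of \eqref{energy} and \eqref{test} are continuous, so both identities hold for every $t$.
\end{proof}

\begin{remark}\label{same}
Suppose that $u\in C([0,T];X^s)$, $s>3/2$, solves \eqref{eq} in the sense of distributions. Then $u\in Y_T$ by \eqref{prod}, and $u_t\in C([0,T];H^{s-2})$ by the equation. For almost every $(\xi,\eta)$, the Fourier transform of \eqref{eq} is an ordinary differential equation in $t$, and variation of constants gives \eqref{duhamel}. Hence $u$ is the solution of Proposition \ref{gwp}.
\end{remark}

\subsection{An Observability Inequality}
The next estimate bounds the $L^2$ norm on the whole plane by the dissipated energy. Its constant does not depend on the size of the solution.

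\begin{proposition}\label{obs}
Assume \eqref{hyp}. There is $C=C(a,b)$ such that, for every solution of \eqref{eqb} and every integer $n\geq0$,
\begin{equation}\label{obsineq}
\int_{n+1}^{n+2}\|u(t)\|_2^2\,dt\leq C\big(\sqrt{\delta_n}+\delta_n\big),\qquad\delta_n=E(n)-E(n+3).
\end{equation}
\end{proposition}

\begin{proof}
Let $I=(n,n+3)$. Take $0\leq\chi\in C_c^\infty(I)$ equal to $1$ on $[n+1,n+2]$, obtained by translating one fixed function. Define
\begin{gather*}
P=\chi(t)(x^2-\gamma y^2)-\gamma\chi'(t)\,xy^2+\tfrac1{12}\chi''(t)\,y^4,\\
L=\partial_x\partial_t-\partial_x^3\partial_t+\partial_x^2+\gamma\partial_y^2 .
\end{gather*}
Since $\gamma^2=1$, we have $P_{xxx}=0$ and
\[
P_{xt}=2\chi'x-\gamma\chi''y^2,\qquad P_{xx}=2\chi,\qquad\gamma P_{yy}=-2\chi-2\chi'x+\gamma\chi''y^2 .
\]
Therefore $LP=0$.

Fix $\theta\in C_c^\infty(\R^2)$ equal to $1$ on $\omega$, and put $\Phi=\theta P$. This is a sum of three products $\chi_j(t)\varphi_j(x,y)$. Multiply \eqref{test} for $\varphi_j$ by $\chi_j$, integrate by parts, and add. The result is
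\[
\int_I\int\Big(uL\Phi+\frac12u^2\Phi_{xx}\Big)=\int_I\int(au\Phi_x+bu_x\Phi_{xx}).
\]
On $\omega$ we have $L\Phi=0$ and $\Phi_{xx}=2\chi$, so
\begin{equation}\label{identity}
\int_I\int_\omega\chi u^2=\int_I\int(au\Phi_x+bu_x\Phi_{xx})-\int_I\int_{\R^2\setminus\omega}\Big(uL\Phi+\frac12u^2\Phi_{xx}\Big).
\end{equation}
By \eqref{energy} and \eqref{hyp},
\[
\int_I\int(au^2+bu_x^2)=\delta_n,\qquad\int_I\int_{\R^2\setminus\omega}u^2\leq\frac{\delta_n}{\lambda_0}.
\]
Since $\Phi$ is a time translate of a fixed test function, the Cauchy-Schwarz inequality bounds the right-hand side of \eqref{identity} by $C(\sqrt{\delta_n}+\delta_n)$. Adding the bound on $\R^2\setminus\omega$ gives \eqref{obsineq}.
\end{proof}

\begin{remark}
Identity \eqref{identity} holds for any interval $I\subset(0,\infty)$ and any $\chi\in C_c^\infty(I)$, and does not use \eqref{hyp}. For $a=b=0$, it shows that a solution supported in a fixed bounded set during a time interval is zero. This is the unique continuation property of \cite{Mam,GGM}, here for finite energy solutions, for both signs of $\gamma$, and with no restriction on the width of the support.
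\end{remark}

\section{Global Uniform Stabilization}\label{s3}

We first show that a solution changes very slowly in the direction of a wave packet with high $x$-frequency, unless $b$ acts on the packet. Fix $0\neq\psi\in C_c^\infty(\R^2)$ and, for large integers $N$, set
\[
h_N=N^{-3}\psi(x,y)\sin(Nx),\qquad g_N=\frac{h_N}{\|\partial_x^2h_N\|_H},\qquad f_N=\partial_x^2g_N\in\mathcal D_0 .
\]
We have $\partial_x^2h_N=O(1/N)$ and $\partial_x^3h_N=-\psi\cos(Nx)+O(1/N)$ uniformly, with supports in $\supp\psi$. Hence $\|\partial_x^2h_N\|_H\to\|\psi\|_2/\sqrt2$, and
\begin{equation}\label{size}
\|f_N\|_H=1,\qquad\|f_N\|_2+\|f_N\|_\infty+\|\partial_x\partial_y^2g_N\|_2\leq\frac CN .
\end{equation}

\begin{lemma}\label{packet}
Let $\beta=\|b\|_{L^\infty(\supp\psi)}$. Let $u,v$ be solutions of \eqref{eqb} with $\|u_0\|_H,\|v_0\|_H\leq r$, and put $w=u-v$. Then
\begin{equation}\label{slow}
\Big|\frac d{dt}(w,f_N)_H\Big|\leq\Big(\beta+\frac{C(1+r)}N\Big)\|w\|_H,
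\end{equation}
where $C$ depends only on $\psi$ and $\|a\|_\infty$. In particular, the solution with $u_0=rf_N$ satisfies
\begin{equation}\label{lower}
\|u(T)\|_H\geq r\Big(1-\beta T-\frac{C(1+r)T}N\Big),\qquad T\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Use \eqref{test} with $\varphi=\partial_xg_N$ for $u$ and for $v$, subtract, and integrate by parts in $x$:
\begin{align*}
\frac d{dt}(w,f_N)_H={}&\gamma\int w\,\partial_x\partial_y^2g_N-\int\Big(w_x+\frac12\big((u+v)w\big)_x+aw\Big)f_N\\
&-\int bw_x\,\partial_xf_N .
\end{align*}
By \eqref{prod} and \eqref{energy}, $\|((u+v)w)_x\|_1\leq2r\|w\|_H$. So \eqref{size} gives \eqref{slow}. For \eqref{lower}, take $v=0$ and integrate, using $(u(t),f_N)_H\leq\|u(t)\|_H\leq r=(u_0,f_N)_H$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{false}}]
Here $\beta=0$. Part (i) follows from \eqref{energy} and \eqref{lower}, with $r=\sqrt{2\rho}$ and $N\to\infty$.

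For (ii) we adapt the usual Baire proof of the uniform boundedness principle. Let $\mathcal F$ be the Fr\'echet space of smooth functions supported in $[0,1]^2$, and take $\psi\in\mathcal F$. For an integer $k\geq1$, let $A_k$ be the set of $g\in\mathcal F$ such that the solution with $u_0=g_{xx}$ satisfies
\[
\|u(t)\|_H\leq ke^{-t/k}\qquad\text{for all }t\geq0 .
\]
This set is closed by \eqref{Z} and \eqref{lip}. We claim that its interior is empty. Baire's theorem then provides $g\notin\bigcup_kA_k$, and $u_0=g_{xx}$ proves (ii).

Suppose that $g$ is an interior point of $A_k$, and let $\varepsilon_N=e^{-\sqrt N}$. Each derivative of $g_N$ grows at most polynomially in $N$, so $g+\varepsilon_Ng_N\in A_k$ for large $N$. Let $u$ and $v$ be the solutions with data $g_{xx}+\varepsilon_Nf_N$ and $g_{xx}$, and put $w=u-v$. Summing \eqref{Z} over consecutive intervals, we see that $\int_0^\infty\|u\|_Z\,dt$ and $\int_0^\infty\|v\|_Z\,dt$ are at most
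\[
M=2ck\sum_{j\geq0}e^{-jT_k/k}.
\]
By \eqref{lip} and the definition of $A_k$,
\[
\|w(t)\|_H\leq\min\{e^M\varepsilon_N,\ 2ke^{-t/k}\}.
\]
Now integrate \eqref{slow} over $(0,\infty)$, splitting the integral at $t=k\sqrt N$:
\[
\varepsilon_N=(w(0),f_N)_H\leq\frac{C(1+k)}N\int_0^\infty\|w\|_H\,dt\leq\frac{C(1+k)}N\big(e^Mk\sqrt N+2k^2\big)\varepsilon_N .
\]
This is impossible for large $N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{corrected}}]
Let $b_0>0$. For almost every $y$, the fundamental theorem of calculus gives
\[
u(x,y)^2\leq2u(x+2B,y)^2+4B\int_\R u_x(z,y)^2\,dz .
\]
Integrate over the strip $|x|<B$ and add the remaining part of $2E$. By \eqref{hyp} and \eqref{energy},
\[
2E\leq3\int_{|x|\geq B}u^2+(1+8B^2)\int u_x^2\leq\frac2\nu\int(au^2+bu_x^2)=-\frac2\nu E' .
\]
Thus $E'\leq-\nu E$, which gives the decay.

If $b_0=0$, then by continuity $\psi$ can be chosen with $\beta$ as small as we wish. In \eqref{lower}, let $N\to\infty$ and then $\beta\to0$. This gives \eqref{norate}.
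\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{weak}}]
Since $E$ is nonincreasing, $\sum_{n\geq0}\delta_n\leq3E(0)$. Sum \eqref{obsineq} over $0\leq n<T-1$. There are at most $T$ terms, and the interval $[0,1]$ contributes at most $2E(0)$. Hence
\[
\int_0^T\|u(t)\|_2^2\,dt\leq2E(0)+C\big(\sqrt{3TE(0)}+3E(0)\big),
\]
which is \eqref{mean}.

Next, let $r=\|u_0\|_H$ and $q(t)=\|u(t)\|_2^2=\|K_{-t}u(t)\|_2^2$. For almost every $t$,
\[
|q'|=2\,|(F(u),u)_{L^2}|\leq r^2\big(\|u\|_Z+2\|G\|\big).
\]
By \eqref{Z} and H\"older's inequality, $q$ is uniformly continuous on $[0,\infty)$. Since $q\geq0$ and $\int_n^{n+1}q\,dt\to0$ by \eqref{obsineq}, it follows that $q(t)\to0$. Finally, $\|u(t)\|_{H^\sigma_x}\leq r^\sigma\|u(t)\|_2^{1-\sigma}$ for $0\leq\sigma<1$.
\end{proof}

\section{Further Comments}\label{s4}

The argument of \cite{GGM} passes through the inequality
\[
\|u_0\|_H^2\leq C\int_0^T\!\!\int au^2
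\]
for data in a ball of $X^s\cap W_1$ \cite[Claim 3.2]{GGM}. This inequality fails for every bounded $a\geq0$. Take $u_0=r_Nf_N$, with $0<r_N\leq1$ so small that $u_0$ lies in the ball. Then $E(T)/E(0)\to1$ by \eqref{lower}, while the double integral equals $E(0)-E(T)$. The normalized data $f_N$ are unbounded in $X^s$ and tend weakly to zero in $H$. Their limit therefore does not have norm one, as \cite[(3.18)]{GGM} would require.

The obstruction is visible in the explicit linear solution for constant $a$ given in \cite[Section 4]{GGM}. There the frequency $\xi$ is damped by the factor $e^{-at/(1+\xi^2)}$, whose rate tends to zero as $|\xi|\to\infty$. The simulations in that section follow the $L^2$ norm of a Gaussian pulse over a finite time, so they do not conflict with our results.

We close with two questions that this paper does not settle.

\begin{enumerate}
\item[$(\mathcal A)$] \emph{Decay of the energy without a rate.} Under \eqref{hyp}, does $E(t)\to0$ for every solution of \eqref{eq}? By Theorem \ref{weak}, the only alternative is that a positive amount of energy escapes to $|\xi|=\infty$.

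\item[$(\mathcal B)$] \emph{Persistence of regularity.} Our solutions are constructed in the energy space, for $t\geq0$. We make no claim that they stay in $X^s$. The damping enters \eqref{duhamel} through $(1-\partial_x^2)^{-1}(au)$, and not through $Q(au)$ as written in \cite[(2.1)]{GGM}. It thus lacks the $x$-derivative that compensates for $\partial_x^{-1}$ in the norm of $X^s$. For which dampings satisfying \eqref{hyp} is $X^s$ preserved?
\end{enumerate}

\end{document}
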